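\documentclass{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hphi}{\widehat{\varphi}}

\begin{document}

\title[Kernel alignment under unknown noise]{A Sharp Sample Complexity Theory for Kernel Alignment with Random Features under Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study kernel learning when the data are an $r$-dimensional labeled signal, placed in an unknown subspace of $\R^d$ and corrupted by independent noise of unknown law. The noise may be non-Gaussian and anisotropic, and may have only finitely many moments. We identify an exponent $k^*$, defined by the joint cumulants of the signal and the label, that governs this problem. Stochastic gradient ascent on the kernel-target alignment of normalized random features recovers the subspace from $N=O(d^{k^*/2})$ samples if $k^*\ge3$, and from $O(d\log^2d)$ samples otherwise, with squared error $O(d/N)$. The guarantee is non-asymptotic, and its constants are polynomial in $r$ for features of a fixed degree. The proof compares the iterates with a deterministic, monotone mean-field recursion. Conversely, for every sub-Gaussian signal with finitely many labels, we construct a noise law under which low-degree methods need $d^{k^*/2}$ samples, up to logarithmic factors. For standard Gaussian inputs, $k^*$ is the generative leap exponent of Damian, Lee and Bruna.
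\end{abstract}
\maketitle

\section{Introduction}

A kernel method is only as good as the notion of similarity that its kernel encodes. In high dimensions, the label often depends on a few directions, while the distance between two data points is dominated by all the others. The purpose of kernel learning is to find the relevant directions from the data.

Khuzani, Shen, Shahrampour and Xing \cite{KSSX} learn a kernel by optimizing the distribution of its random features \cite{RR}, using stochastic gradient descent (SGD) on an objective built from the kernel-target alignment. They derive the mean-field limit of the algorithm on a finite time horizon. They also report that the learned kernel improves support vector machines (SVMs) and tests based on the maximum mean discrepancy (MMD). This leaves three questions open. Does optimizing the alignment find the relevant directions? How many samples does it need? Can another efficient method do better?

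Sharp sample complexities for finding relevant directions are known when the inputs are Gaussian or spherically symmetric \cite{DLB,LM}. Kernel learning, however, is used when the input law is unknown. We answer the three questions, for a normalized form of the alignment, in the model
\begin{equation}\label{eq:model}
X=UZ+W,\qquad W\ \text{independent of}\ (Z,Y).
\end{equation}
Here $X\in\R^d$ and the label $Y$ are observed, and $U\in\R^{d\times r}$ has orthonormal columns. The matrix $U$, the law of the signal $(Z,Y)$ and the law of the noise $W$ are all unknown. The noise may also act inside the range of $U$. Our contributions are as follows.
\begin{itemize}
\item We define the \emph{cumulant leap exponent} $k^*$ of the signal. We prove that SGD on the alignment recovers the range of $U$ from $O(d^{k^*/2})$ samples when $k^*\geq 3$, with no logarithmic factor, and from $O(d\log^2d)$ samples when $k^*\le2$.
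\item The guarantee is uniform over the model, and is polynomial in $r$ for features of a fixed degree. The number of relevant directions may therefore grow as a power of $d$.
\item We prove a mean-field comparison theorem for general step sizes and batch sizes. It bounds the learned kernel from below by a deterministic recursion on $r\times r$ matrices that does not involve the noise law.
\item We prove a matching low-degree lower bound for every sub-Gaussian signal with finitely many labels.
\end{itemize}

Our algorithm differs from that of \cite{KSSX} in two main ways. The features are normalized by their mean over the data. Their distribution is a Gaussian with a learned covariance, in place of a cloud of free particles. We make no claim about the long-time behavior of the particle system of \cite{KSSX}.

\subsection{Related works}

Kernel-target alignment was introduced by Cristianini et al.\ \cite{CSEK} and developed by Cortes et al.\ \cite{CMR}. Sinha and Duchi \cite{SD} used it to reweight random features. Liu and Ruan \cite{LR} showed that maximizing a kernel dependence measure of this type can miss relevant variables. For inputs on the hypercube, Zhu et al.\ \cite{ZDDF} recover the relevant subspace from the gradients of a kernel regressor with $d^{p+\delta}$ samples, provided that the terms of degree at most $p$ involve all relevant directions.

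The closest result is that of Damian, Lee and Bruna \cite{DLB}. It builds on the leap exponents of Abbe et al.\ \cite{ABM} and Bietti et al.\ \cite{BBP}; see also \cite{DIKZ}. For $X\sim\mathsf N(0,I_d)$ and a fixed link function, they show that order $d^{\max(1,k^*/2)}$ samples suffice for a sequential spectral method, and they prove a low-degree lower bound. Their method is based on Hermite $U$-statistics weighted by a label kernel. Latourelle-Vigeant and Misiakiewicz \cite{LM} extend the theory to spherically symmetric inputs. Both works use orthogonal polynomials that are known in advance. Outside this setting, Vempala and Xiao \cite{VX} give moment algorithms for laws that factor over two orthogonal subspaces, and Diakonikolas, Kane and Ma \cite{DKM} study robust learning of multi-index models under log-concave laws. To our knowledge, the sharp exponent for \eqref{eq:model} had not been identified for any class of algorithms.

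Several of our ingredients come from earlier work. For Gaussian inputs, our population objective is essentially the one studied on the Grassmannian in \cite{BBP}. Gradient methods are known to reach the exponent $k^*/2$ for Gaussian single-index models \cite{CWLYW}, and Ding et al.\ \cite{DGLF} showed the benefit, in tensor PCA, of a matrix parameter initialized at the identity. Ge and Zou \cite{GZ} use cumulants to remove an unknown independent component. Liu and Li \cite{LL}, in their work on mixtures, bound the second moments of the polynomials that form our features by iterating a Poincar\'e inequality, and construct unbiased estimators of them with bounded covariance. Lemmas \ref{lem:laws}(i) and \ref{lem:feature} are versions of their results. The update rule is Nesterov's dual averaging \cite{Nes}, and the log-determinant estimate in its analysis is the standard one for self-normalized martingales \cite{APS}. The last step of the lower bound is the usual calculation for hidden directions with matching moments \cite{DKS,BBHLS,DLB}.

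Section \ref{sec:method} describes the method. Section \ref{sec:main} states the results, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\section{Kernel learning in generative and discriminative models}\label{sec:method}

Let $\ell(y,y')=\langle\psi(y),\psi(y')\rangle_{\cH}$ be a kernel on the labels, where $\cH$ is a separable Hilbert space and $\|\psi\|_\cH\le1$. The alignment of a kernel $K$ is $\E[\ell(Y,Y')K(X,X')]$, where $(X',Y')$ is an independent copy of $(X,Y)$. In binary classification one takes $\ell(y,y')=yy'$. In a generative model, $Y=\pm1$ indicates whether $X$ is real or generated. With balanced labels, the alignment is then one quarter of the squared MMD \cite{KSSX}.

\subsection{Normalized random features}

Fix a degree $D\ge1$. Let $\cP$ be the real polynomials in $\xi=(\xi_1,\dots,\xi_d)$ of degree at most $D$. Products in $\cP$ are truncated at degree $D$, so every element with constant term $1$ is invertible. Write $\exp_D(t)=\sum_{l\le D}t^l/l!$, and define
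\[
e_x(\xi)=\exp_D(x^\top\xi),\qquad \bar e=\E e_X,\qquad \varphi_x=e_x/\bar e\ \in\cP .
\]
For $M\succeq0$, let $\xi=M^{1/2}(G+\mathrm iG')/\sqrt2$, where $G,G'$ are independent standard Gaussian vectors. Put $\langle p,q\rangle_M=\E[p(\xi)\overline{q(\xi)}]$, and omit the subscript when $M=I$. Then $\langle e_x,e_{x'}\rangle_M=\exp_D(x^\top Mx')$. Our random feature kernel and its alignment are
\[
K_M(x,x')=\langle\varphi_x,\varphi_{x'}\rangle_M,\qquad J(M)=\E[\ell(Y,Y')K_M(X,X')],\qquad 0\preceq M\preceq I .
\]
For standard Gaussian $X$ and $\|M\|<1$, the limit $D\to\infty$ is the Mehler kernel, which is a Gaussian kernel multiplied by a weight in each argument.

\subsection{Sample average approximation}

The normalization $\bar e$ is unknown. We estimate each feature from a \emph{group} of $D+1$ independent samples $x_0,\dots,x_D$, of which only the label $y$ of $x_0$ is used:
\begin{equation}\label{eq:hphi}
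\hphi=\sum_{I\subseteq\{1,\dots,D\}}w_I\,e_{x_0+\sum_{a\in I}x_a},\qquad w_I=(-1)^{|I|}\frac{D+1}{|I|+1}.
\end{equation}
Lemma \ref{lem:feature} shows that $\E[\hphi\mid x_0,y]=\varphi_{x_0}$. A batch of $n\ge2$ groups therefore gives an unbiased estimator of the alignment,
\begin{equation}\label{eq:Jhat}
\widehat J(M)=\frac1{n(n-1)}\sum_{i\ne j}\ell(y_i,y_j)\langle\hphi_i,\hphi_j\rangle_M .
\end{equation}
Each summand is an explicit combination of $4^D$ terms of the form $\exp_D(x^\top Mx')$.

\subsection{Proposed SGD for kernel learning}

Let $\Pi$ be the Euclidean projection of symmetric matrices onto $\{0\preceq M\preceq I\}$. It clips the eigenvalues to $[0,1]$. Algorithm \ref{alg} uses $N=(D+1)\sum_tn_t$ samples. For fixed $D$, step $t$ costs $O(n_t^2d+n_td^2+d^3)$ operations.

\begin{algorithm}[h]
\caption{Kernel alignment with normalized random features}\label{alg}
\begin{algorithmic}
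\State \textbf{Inputs:} degree $D$, batch sizes $n_t\ge2$ and step sizes $\eta_t>0$ for $0\le t<T$.
\State $H_0=M_0=d^{-1/2}I$.
\For{$t=0,\dots,T-1$}
\State Form the estimator $\widehat J_t$ of \eqref{eq:Jhat} from $n_t$ new groups.
\State $H_{t+1}=H_t+\eta_t\nabla\widehat J_t(M_t)$, \quad $M_{t+1}=\Pi(H_{t+1})$.
\EndFor
\State \textbf{Output:} an orthonormal basis $\widehat U$ of the eigenspace of $M_T$ for the eigenvalue $1$.
\end{algorithmic}
\end{algorithm}

\section{Main results: consistency, mean-field analysis and optimality}\label{sec:main}

\subsection{Assumptions}

The signal enters through the $\cH$-valued formal power series
\[
f(\xi)=\frac{\E[\psi(Y)e^{\xi^\top Z}]}{\E[e^{\xi^\top Z}]},\qquad \xi\in\R^r .
\]
Its derivatives at zero are the joint cumulants of $\psi(Y)$ with the coordinates of $Z$. For a subspace $S\subseteq\R^r$, let $f_S^{j,i}$ be the part of $f$ that has degree $j$ in the coordinates along $S$ and degree $i$ in the coordinates along $S^\perp$. Throughout, $d\ge4$, and we assume the following.
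\begin{itemize}
\item[\textbf{(A.1)}] The data follow \eqref{eq:model}, and $Z$ and $W$ have finite moments of order $2D$.
\item[\textbf{(A.2)}] There is $B\ge1$ such that $\E\langle h,\varphi_X\rangle^2\le B\|h\|^2$ for all $h\in\cP$.
\item[\textbf{(A.3)}] There are $1\le k\le D$ and $\lambda\in(0,1]$ such that every proper subspace $S\subsetneq\R^r$, including $\{0\}$, satisfies $\|f_S^{j,i}\|^2\ge\lambda$ for some $1\le i\le k$ and $0\le j\le D-i$.
\end{itemize}
Assumption (A.3) says that, whichever directions have been found so far, some cumulant of order at most $k$ in the remaining directions is not negligible. Assumption (A.2) holds with a dimension-free constant for a wide class of laws.

\begin{lemma}\textsc{(Admissible Laws)}\label{lem:laws}
Let $B(X)$ be the best constant in (A.2).
\begin{itemize}
\item[(i)] If $\operatorname{Var}q(X)\le C_P\E|\nabla q(X)|^2$ for all polynomials $q$ of degree at most $D$, with $C_P\ge1$, then $B(X)\le D!\,C_P^D$.
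\item[(ii)] If $X$ has independent coordinates, then $B(X)$ is bounded in terms of $D$ and $\max_a\E|X_a|^{2D}$.
\item[(iii)] For every $X$, $B(X)\le C(D)(1+\E|X|^{2D})$.
\item[(iv)] For a matrix $A$, $B(AX)\le\max(1,\|A\|)^{2D}B(X)$. For independent $X$ and $X'$, $B(X+X')\le2^DB(X)B(X')$.
\end{itemize}
\end{lemma}

Thus the signal only needs finite moments. The noise may be, for example, any bounded linear image of a vector with independent coordinates, or any vector satisfying a Poincar\'e inequality. Isotropic log-concave laws have $C_P=O(\log d)$ \cite{Kla}, and so cost at most a polylogarithmic factor.

\begin{definition}\textsc{(Cumulant Leap Exponent)}
Suppose that $Z$ has moments of all orders. Define
\[
k(S)=\min\{i\ge1:\ f_S^{j,i}\ne0\text{ for some }j\ge0\},\qquad k^*=\max_{S\subsetneq\R^r}k(S).
\]
\end{definition}

\begin{lemma}\textsc{(Properties of the Exponent)}\label{lem:leap}
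Suppose that $\partial_vf\neq0$ for every $v\ne0$. Then $k^*<\infty$, and (A.3) holds with $k=k^*$, some $\lambda>0$ and all large $D$. If $Z\sim\mathsf N(0,I_r)$ and $\ell$ is integrally strictly positive definite, then $k^*$ is the generative leap exponent of \cite{DLB}.
\end{lemma}

For labels $\pm1$, the kernels $yy'$ and $\mathbf 1\{y=y'\}$ give the same exponent, since their series are $f$ and $\frac12(1+f,1-f)$.

\subsection{Consistency of the SGD algorithm}

Write $P_\perp=I-UU^\top$. Let $\Lambda=\log d$ if $k\le2$, and $\Lambda=d^{k/2-1}$ if $k\ge3$.

\begin{theorem}\textsc{(Non-asymptotic Recovery under Unknown Noise)}\label{thm:main}
Assume (A.1)--(A.3), and let $\delta\in(0,1)$. There is a constant
\[
C_0\le\Big(\frac{2DBr}{\lambda\delta}\Big)^{cD},\qquad c\text{ an absolute constant},
\]
such that the following holds for every integer $C\ge C_0$. Run Algorithm \ref{alg} with either of these schedules.
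\begin{itemize}
\item[(a)] \emph{Cyclic schedule, for $k\ge3$.} Let $n\ge C^3d^{k/2}$. Run $2C$ cycles of $\lceil\log_4\sqrt d\,\rceil$ steps. Step $j=0,1,\dots$ of each cycle has batch size $\lceil2^{-j}n\rceil$ and step size $4^{-j}n/(C^2d)$. Then $N\le6(D+1)Cn$.
\item[(b)] \emph{Constant schedule, for any $k$.} Let $n\sqrt T\ge C^2d\Lambda$ and $T\ge C^2\log^2(nT)$. Run $T$ steps with batch size $n\ge2$ and step size $n/(Cd\sqrt T)$.
\end{itemize}
Then, with probability at least $1-\delta$, the output $\widehat U$ has exactly $r$ columns, and
\[
\|P_\perp\widehat U\|_F^2\le C_0\,\frac dN .
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. For a fixed signal and bounded $B$, schedule (a) needs $N=O(d^{k^*/2})$ samples. For $k^*\le2$, schedule (b) with $T$ of order $\log^2d$ needs $O(d\log^2d)$ samples. For $k\geq3$, the main condition in (b) is that the number $n^2T$ of pairs is at least of order $d^k$. This includes SGD with one pair per step, as in \cite{KSSX}. The algorithm does not need the exact values of $k$ and $r$, only large enough $D$, $C$ and $N$.

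As an example with growing $r$, let $Z$ be uniform on $\{\pm1\}^r$, split into blocks of six coordinates, and let $Y=\pm1$ with
\[
\E[Y\mid Z]=\frac3r\sum_{b=1}^{r/6}\big(Z_{b,1}Z_{b,2}Z_{b,3}+Z_{b,1}\cdots Z_{b,6}\big).
\]
The series $f$ is obtained by replacing each $Z_{b,a}$ with $\tanh\xi_{b,a}$. Let $S_1$ be spanned by the first three coordinates of all blocks, and let $\theta$ be the norm of the projection from $S^\perp$ to $S_1$. The part of $f$ with total degree $3$ and $i\ge1$ has norm at least $c'\theta/r$. The part with total degree $6$ and $1\le i\le3$ has norm at least $c'/r-O(\theta)$. Hence (A.3) holds with $k=3$, $D=6$ and $\lambda$ of order $r^{-4}$. So $d^{3/2}r^{O(1)}$ samples suffice under any noise with bounded $B(W)$.

Once $\widehat U$ is learned, the two tasks of Section \ref{sec:method} no longer depend on $d$.

\begin{corollary}\textsc{(SVM and MMD with the Learned Kernel)}\label{cor}
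Let $Y=\pm1$ and $\E X=0$. Fix an output satisfying the conclusion of Theorem \ref{thm:main}, and put $\varepsilon=(2BC_0d/N)^{1/2}$. Let $\mathcal K$ be the reproducing kernel Hilbert space of $e^{-|z-z'|^2/2}$ on $\R^r$. If $\widehat h$ minimizes the empirical hinge loss of $h(\widehat U^\top x)$ over $\|h\|_{\mathcal K}\le\rho$ on $n'$ new samples, then
\[
\E\big(1-Y\widehat h(\widehat U^\top X)\big)_+\le\inf_{\|h\|_{\mathcal K}\le\rho}\E\big(1-Yh(U^\top X)\big)_++\rho\varepsilon+\frac{2\rho}{\sqrt{n'}} .
\]
For balanced labels, the MMD in $\mathcal K$ between the two classes of $\widehat U^\top X$ is within $2\varepsilon$ of the MMD between the two classes of $U^\top X$.
\end{corollary}

\subsection{Mean-field comparison}

With $f$ truncated at degree $D$, define for $m\succeq0$ the symmetric $r\times r$ matrix $g(m)$ by
\[
v^\top g(m)v=\|\partial_vf\|_m^2 .
\]
We show in Appendix \ref{app:proofs} that $\nabla J(M)=Ug(U^\top MU)U^\top$ for every noise law. Put
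\[
\pi(a)=a(2I+a)^{-1},\qquad V=D^3(r+2)^D\big(4(D+1)B\big)^{2(D+1)} .
\]
We measure the stochastic error of a schedule by
\[
\nu=d^2\sum_t\frac{\eta_t^2}{n_t^2}+d\min\Big\{\sum_t\frac{\eta_t}{n_t},\ \Big(\max_t\frac{\eta_t}{n_t}\Big)\log\Big(1+V\sqrt d\sum_t\eta_t\Big)\Big\}.
\]

\begin{theorem}\textsc{(Mean-Field Comparison)}\label{thm:mf}
Assume (A.1) and (A.2). Define deterministic $r\times r$ matrices by
\begin{equation}\label{eq:mf}
a_0=d^{-1/2}I,\qquad a_{t+1}=a_t+\eta_t\,g(\pi(a_t)).
\end{equation}
With probability at least $1-2^{10}r^2V\nu$, the following hold for all $t\le T$:
\[
U^\top M_tU\succeq\pi(a_t),\qquad H_t\succeq\tfrac12Ua_tU^\top-\tfrac14P_\perp,\qquad\|P_\perp H_tP_\perp\|\le\tfrac34 .
\]
This event $\mathcal E$ can be chosen so that $\E\big[\mathbf 1_{\mathcal E}\|P_\perp H_TU\|_F^2\big]\le6V^2d\sum_t\eta_t^2/n_t$.
\end{theorem}

The proof is in Appendix \ref{app:mf}. The total time $\sum_t\eta_t$ in Theorem \ref{thm:main} is a power of $d$ when $k\ge3$, so a Gr\"onwall estimate would be of no use. We rely instead on the fact that $g$ and $\pi$ preserve the semidefinite order. The initial scale $d^{-1/2}$ is the largest multiple of the identity with bounded Frobenius norm, and this norm controls the variance of the gradient.

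\subsection{Optimality of the exponent}

A statistic has \emph{sample degree} at most $\Delta$ if it is a sum of functions that each depend on at most $\Delta$ samples and are square integrable under the null hypothesis. These functions need not be polynomials. Failure of such statistics for polylogarithmic $\Delta$ is the standard low-degree evidence of computational hardness \cite{BBHLS,DLB}.

\begin{theorem}\textsc{(Low-Degree Lower Bound for Every Signal)}\label{thm:lower}
Let $Y$ take finitely many values, let $\ell(y,y')=\mathbf 1\{y=y'\}$, and suppose that $\E e^{c'|Z|^2}<\infty$ for some $c'>0$ and that $k^*<\infty$. Choose coordinates in which $k(S)=k^*$ for $S=\R^s\times\{0\}$, $s<r$, and fix $D$. There are a random vector $\Xi\in\R^r$ and constants $\tau,C_1$, none depending on $d$, with the following property for $d\ge2r$.

Let $O$ be a uniformly random $(d-s)\times(r-s)$ matrix with orthonormal columns, drawn once, and let $U=I_s\oplus O$. With $(Z,Y)$, $\Xi$ and a standard Gaussian vector $G$ independent, draw $N$ samples from one of
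\begin{align*}
\mathsf H_1&:\quad X=UZ+W,\qquad W=U\Xi+\tau P_\perp G,\\
\mathsf H_0&:\quad X=\big((Z+\Xi)_1,\dots,(Z+\Xi)_s,\ \tau G_{s+1},\dots,\tau G_d\big).
\end{align*}
Given $O$, the model $\mathsf H_1$ satisfies (A.1) and (A.2) with $B$ independent of $d$. If $\theta=C_1N(\Delta/d)^{k^*/2}\le\frac12$, then every statistic $\Phi$ of sample degree at most $\Delta$ satisfies
\[
(\E_1\Phi-\E_0\Phi)^2\le2\theta\operatorname{Var}_0\Phi .
\]
Moreover, every estimator needs $N=\Omega(d)$ samples to recover the range of $U$ to a small constant error with probability $\frac12$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Even when $S$ is revealed, such statistics cannot detect the remaining directions from $o((d/\Delta)^{k^*/2})$ samples. The noise in the theorem depends on $U$, which is allowed because its law is unknown. It hides what the unlabeled data would otherwise reveal about $U$. For a known noise law, a particular signal may be easier to learn.

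\section{Conclusions}\label{sec:concl}

Under unknown independent noise, the sample complexity of finding the relevant directions is $d^{\max(1,k^*/2)}$, up to logarithmic factors and within the low-degree framework. Stochastic gradient ascent on a normalized kernel alignment attains it. We have not optimized the power of $r$, nor the factor $\log^2d$ for $k^*\le2$, which spectral methods avoid for Gaussian inputs \cite{DLB}. In the generative setting, our results concern the kernel for a fixed generator. Joint training of the kernel and the generator remains open.

\appendix

\section{Proofs of Main Theoretical Results}\label{app:proofs}

\textbf{Notation.} Put $\gamma=d^{-1/2}\le\frac12$. Write $p\in\cP$ as $\sum_l\langle T_l,\xi^{\otimes l}\rangle/\sqrt{l!}$ with symmetric tensors $T_l$. Then $\|p\|_M^2=\sum_l\langle T_l,M^{\otimes l}T_l\rangle$. Thus $\langle p,q\rangle_M=\langle p,\Gamma_Mq\rangle$, where $\Gamma_M$ acts as $M^{\otimes l}$ in degree $l$. The same notation applies to $\cH$-valued polynomials. We use three facts.
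\begin{itemize}
\item[\textbf{(F.1)}] If $0\preceq M\preceq M'$, then $\|p\|_M\le\|p\|_{M'}$, because $M^{\otimes l}\preceq M'^{\otimes l}$.
\item[\textbf{(F.2)}] For $p=\sum p_\alpha\xi^\alpha$ we have $\|p\|^2=\sum\alpha!\,p_\alpha^2$ and $\langle p,e_x\rangle=p(x)$. In particular, the $e_x$ span $\cP$. In any orthonormal coordinates, $\sum_a\|\partial_ap\|^2\le D\|p\|^2$.
\item[\textbf{(F.3)}] The symmetric matrix $\nabla_M\langle p,q\rangle_M$ has quadratic form $v\mapsto\langle\partial_vp,\partial_vq\rangle_M$. Indeed, for $p=e_x$ and $q=e_{x'}$, both forms equal $(v^\top x)(v^\top x')\exp_{D-1}(x^\top Mx')$.
\end{itemize}
The series $f$ is truncated at degree $D$, except in Appendices \ref{app:lower} and \ref{app:leap}. Let $F=\E[\psi(Y)\varphi_X]$, so that $J(M)=\|F\|_M^2$. Since $e_X=e_{UZ}e_W$ in $\cP$, the factor $\E e_W$ cancels by independence, and $F(\xi)=f(U^\top\xi)$. By (F.3),
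\begin{equation}\label{eq:grad}
\nabla J(M)=Ug(U^\top MU)U^\top .
\end{equation}
By (F.1), $g(m)$ is positive semidefinite and nondecreasing in $m$. Applying (A.2) to each coordinate in $\cH$ gives $\|F\|^2=\E\langle F,\psi(Y)\varphi_X\rangle\le\sqrt B\|F\|$. Hence
\begin{equation}\label{eq:trace}
\tr g(m)\le D\|f\|^2\le DB\le V\qquad\text{for }0\preceq m\preceq I .
\end{equation}
Finally, $\pi(a)=I-2(2I+a)^{-1}$ preserves the semidefinite order on $\{a\succ-2I\}$, and $\pi(a)\succeq a/3$ for $0\preceq a\preceq I$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We analyze the recursion \eqref{eq:mf} and then apply Theorem \ref{thm:mf}. Put
\[
\beta=6^{-D}\lambda r^{-k/2},\qquad p_0=\lceil64V^2r^{k+1}/\lambda^2\rceil .
\]
Call an interval of steps a \emph{phase} if the scalar recursion
\begin{equation}\label{eq:scalar}
\mu_{t+1}=\mu_t+\beta\eta_t\mu_t^{k-1},
\end{equation}
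started from $\gamma$ at the beginning of the interval, is at least $1$ at its end. Steps 1--3 show that $a_t\succeq I$ after $p_0$ consecutive phases.

Let $a$ be the value of $a_t$ at the start of a phase, and suppose that $a\not\succeq I$. Let $S\subsetneq\R^r$ be spanned by the eigenvectors of $a$ with eigenvalue at least $1$. Let $P$ be the projection onto $S$, and $P'=I-P$. Since $a_t$ is nondecreasing, $a\succeq P+\gamma P'$. Choose $(j,i)$ for $S$ as in (A.3).

\smallskip
\textbf{Step 1: A self-reinforcing direction.}
Consider the compact convex set of matrices $b=P'bP'\succeq0$ with $\|b\|_F\le1$. On it, let $b_*$ maximize
\[
q(b)=\|f_S^{j,i}\|_{P+b}^2 .
\]
The polynomial $q$ is homogeneous of degree $i$, so $q(b_*)\ge q(P'/\sqrt r)\ge\lambda r^{-k/2}$. By (F.3), its gradient among matrices supported on $S^\perp$ is positive semidefinite. By Euler's identity, $\kappa:=\langle\nabla q(b_*),b_*\rangle=iq(b_*)>0$. Therefore $\nabla q(b_*)/\|\nabla q(b_*)\|_F$ is feasible, and first-order optimality gives $\|\nabla q(b_*)\|_F\le\langle\nabla q(b_*),b_*\rangle$. Equality must hold in the Cauchy--Schwarz inequality, so
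\[
\nabla q(b_*)=\kappa b_*,\qquad\|b_*\|_F=1,\qquad\kappa\ge\lambda r^{-k/2}.
\]

Define $g_*\succeq0$ by $v^\top g_*v=\|(\partial_vf)_S^{j,i-1}\|^2_{P+b_*}$ for $v\in\R^r$. For $v\in S^\perp$ we have $(\partial_vf)_S^{j,i-1}=\partial_vf_S^{j,i}$. Hence $P'g_*P'=\kappa b_*$. Parts of different bidegrees are orthogonal for every block diagonal covariance. So $g_*\preceq g(P+b_*)$, and \eqref{eq:trace} gives $\kappa\le\tr g_*\le V$. Keeping only the bidegree $(j,i-1)$ also gives
\begin{equation}\label{eq:growth}
g\big(\tfrac16(P+\mu b_*)\big)\succeq6^{-D}\mu^{k-1}g_*\qquad\text{for }0<\mu\le1 .
\end{equation}
Lastly, the inequality $\|x+y\|^2\ge\frac12\|y\|^2-\|x\|^2$ yields
\begin{equation}\label{eq:gstar}
g_*\succeq\tfrac12P'g_*P'-Pg_*P\succeq\tfrac\kappa2b_*-VP .
\end{equation}

\smallskip
\textbf{Step 2: Growth during one phase.}
Let $\bar s=\kappa/(8V^2)\le1/(8V)$. Suppose that $a_t\succeq a+sg_*$ with $0\le s\le\bar s$, and put $\mu=\gamma+\kappa s<1$. By \eqref{eq:gstar} and $b_*\preceq P'$, we have $a_t\succeq\frac12(P+\mu b_*)$. Hence $\pi(a_t)\succeq\frac16(P+\mu b_*)$, and \eqref{eq:growth} gives
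\[
a_{t+1}\succeq a+\big(s+6^{-D}\eta_t\mu^{k-1}\big)g_* .
\]
Since $6^{-D}\kappa\ge\beta$ and $a_t$ is nondecreasing, induction shows that throughout the phase
\[
a_t\succeq a+\min\{(\mu_t-\gamma)/\kappa,\ \bar s\}\,g_*,
\]
with $\mu_t$ as in \eqref{eq:scalar}. At the end of the phase, $(\mu_t-\gamma)/\kappa\ge1/(2V)\ge\bar s$. So $a_t\succeq a+E$, where $E=\bar sg_*$.

\smallskip
\textbf{Step 3: Counting the phases.}
Let $\Omega=(I+a)^{-1}$. Then $\|\Omega\|\le1$ and $\Omega^2\succeq\frac14P'$. Apply the inequality $(1+x)^{-1}\le1-x+x^2$, valid for $x\ge0$, to $\Omega^{1/2}E\Omega^{1/2}$. Since $\tr b_*\ge1$ and $\|g_*\|_F\le V$, we obtain
\[
\tr\Omega-\tr(I+a+E)^{-1}\ge\tr(\Omega^2E)-\|E\|_F^2\ge\frac{\bar s\kappa}4-\bar s^2V^2=\frac{\kappa^2}{64V^2}\ge\frac r{p_0}.
\]
The quantity $\tr(I+a_t)^{-1}$ is nonincreasing and lies in $(0,r)$. It cannot fall by $r/p_0$ in each of $p_0$ phases. Hence $a_t\succeq I$ after $p_0$ phases.

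For a unit vector $v$, apply (A.3) to $S=v^\perp$. This gives $\|\partial_vf\|^2\ge i\|f_S^{j,i}\|^2\ge\lambda$. So once $a_t\succeq I$, we have $g(\pi(a_t))\succeq g(I/3)\succeq3^{-D}\lambda I\succeq\beta I$. If the first $p_0$ phases use at most half of $\eta_\Sigma:=\sum_t\eta_t$, it follows that
\begin{equation}\label{eq:aT}
a_T\succeq\tfrac12\beta\eta_\Sigma I .
\end{equation}

\smallskip
\textbf{Step 4: The two schedules.}
Let $C_0$ be a large absolute multiple of
\[
\frac{p_0}\beta+\frac{Dr^2V^2}{\delta\beta^2}.
\]
Since $k\le D$, it satisfies the bound in the theorem.

In schedule (a), step $j$ of a cycle has $\beta\eta\ge3\cdot4^{-j}\gamma^{2-k}$. As $k\ge3$, induction on \eqref{eq:scalar} gives $\mu_j\ge4^j\gamma$. So every cycle is a phase, and \eqref{eq:aT} holds because $C\ge p_0$. Also $d\sum_t\eta_t/n_t\le4/C$, whence $\nu\le20/C$. Each cycle uses at most $3n$ groups, and
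\begin{equation}\label{eq:ratio}
\frac1{\eta_\Sigma^2}\sum_t\frac{\eta_t^2}{n_t}\le\frac1{Cn}\le\frac{6(D+1)}N .
\end{equation}

In schedule (b), with step size $\eta$, the recursion \eqref{eq:scalar} spends at most $1+(2^j\gamma)^{2-k}/(\beta\eta)$ steps in $[2^j\gamma,2^{j+1}\gamma)$. Summing over $2^j\gamma<1$ shows that a phase needs at most $2\log d+2\Lambda/(\beta\eta)$ steps. The hypotheses give $\eta T\ge C\Lambda$ and $T\ge C\log d$. So $p_0$ phases fit in the first $T/2$ steps, and \eqref{eq:aT} holds. Since $C\ge V$,
\[
\nu\le\frac1{C^2}+\frac{\log(1+nT)}{C\sqrt T}\le\frac3{C^2}.
\]
The left side of \eqref{eq:ratio} now equals $(D+1)/N$.

For both schedules, $2^{10}r^2V\nu\le\delta/2$ and $\beta\eta_\Sigma\ge8$.

\smallskip
\textbf{Step 5: The output.}
On the event $\mathcal E$ of Theorem \ref{thm:mf}, the min-max principle and \eqref{eq:aT} show that the $r$th largest eigenvalue of $H_T$ is at least $\beta\eta_\Sigma/4\ge2$, and that the next one is at most $\frac34$. Thus $\widehat U$ consists of the top $r$ eigenvectors. Multiplying their eigenvalue equation by $P_\perp$ gives
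\[
\tfrac14\beta\eta_\Sigma\|P_\perp\widehat U\|_F\le\|P_\perp H_TU\|_F+\tfrac34\|P_\perp\widehat U\|_F .
\]
So $\|P_\perp\widehat U\|_F\le8\|P_\perp H_TU\|_F/(\beta\eta_\Sigma)$. By the last claim of Theorem \ref{thm:mf} and Markov's inequality, outside a further event of probability $\delta/2$,
\[
\|P_\perp\widehat U\|_F^2\le\frac{64}{\beta^2}\cdot\frac{12V^2d}\delta\cdot\frac{6(D+1)}N\le C_0\frac dN .
\]
This proves the theorem. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

The norm of $\mathcal K$ is rotation invariant, so we may choose the basis $\widehat U$ with $\|\widehat U-U\|_F^2\le2\|P_\perp\widehat U\|_F^2$. Linear $h$ in (A.2) give $\E XX^\top\preceq BI$. Hence $\E|\widehat U^\top X-U^\top X|\le\varepsilon$. Every $h\in\mathcal K$ is $\|h\|_{\mathcal K}$-Lipschitz. Replacing $U$ by $\widehat U$ therefore changes the hinge risk of $h$, and the correlation $\E[Yh(U^\top X)]$, by at most $\|h\|_{\mathcal K}\varepsilon$.

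The ball of radius $\rho$ in $\mathcal K$ has Rademacher complexity at most $\rho/\sqrt{n'}$. By symmetrization and contraction, empirical risk minimization over it has expected excess hinge risk at most $2\rho/\sqrt{n'}$. This proves the first claim. The second follows because the MMD equals $2\sup_{\|h\|_{\mathcal K}\le1}\E[Yh]$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:mf}}\label{app:mf}

We need two lemmas, which are proved in Appendix \ref{app:aux}.

\begin{lemma}\textsc{(Estimated Features)}\label{lem:feature}
The estimator \eqref{eq:hphi} satisfies $\E[\hphi\mid x_0,y]=\varphi_{x_0}$. Moreover, $\E\langle h,\hphi\rangle^2\le\sigma^2\|h\|^2$ for all $h\in\cP$, where $\sigma^2=(4(D+1)B)^{D+1}$.
\end{lemma}

\begin{lemma}\textsc{(Structure of the Gradient Noise)}\label{lem:noise}
Fix $0\preceq M\preceq I$, and let $m=U^\top MU$. For a batch of $n$ groups,
\[
\nabla\widehat J(M)=Ug(m)U^\top+LU^\top+UL^\top+Q,
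\]
where $L\in\R^{d\times r}$ and the symmetric matrix $Q$ have mean zero. For unit vectors $u,u'\in\R^d$ and all $v\in\R^r$,
\[
\E(u^\top Lv)^2\le\frac Vn\,v^\top g(m)v,\qquad\text{and}\qquad\E(u^\top Qu')^2\le\frac{4V}{n^2}\quad\text{if }\|M\|_F^2\le r+2 .
\]
\end{lemma}

Let $\mathcal F_t$ be generated by the first $t$ batches, and let $m_t=U^\top M_tU$. Apply Lemma \ref{lem:noise} conditionally on $\mathcal F_t$, and put
\[
A_t=\gamma I+\sum_{s<t}\eta_sg(m_s),\qquad\bar L_t=\sum_{s<t}\eta_sL_s,\qquad\bar Q_t=\sum_{s<t}\eta_sQ_s .
\]
Then $\bar L_t$ and $\bar Q_t$ are martingales, $A_{t+1}\succeq A_t$ is $\mathcal F_t$-measurable, and
\begin{equation}\label{eq:H}
H_t=UA_tU^\top+\gamma P_\perp+\bar L_tU^\top+U\bar L_t^\top+\bar Q_t .
\end{equation}
Let $R=\gamma^{-1/2}UU^\top+P_\perp$. Note that $\tr R^2\le2rd$.

\smallskip
\textbf{Step 1: The second-order noise.}
Let $t_*$ be the first time at which $\|R\bar Q_tR\|_F>\frac18$. For $t<t_*$, \eqref{eq:H} gives $\|P_\perp H_tP_\perp\|_F\le\gamma\sqrt d+\frac18=\frac98$. By interlacing, the $(r+i)$th eigenvalue of $H_t$ is at most the $i$th eigenvalue of its compression to the range of $P_\perp$. Hence $\|M_t\|_F^2\le r+2$ for $t<t_*$. Summing the bound of Lemma \ref{lem:noise} in an eigenbasis of $R$, we obtain
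\[
\mathbb P(t_*\le T)\le64\,\E\|R\bar Q_{T\wedge t_*}R\|_F^2\le64(2rd)^2\cdot4V\sum_t\frac{\eta_t^2}{n_t^2}.
\]

\smallskip
\textbf{Step 2: The first-order noise.}
The matrix $\bar L_t$ can be large, but it is small relative to $A_t^{1/2}$. Let $S_t=\|R\bar L_tA_t^{-1/2}\|_F^2$. Since $A_{t+1}^{-1}\preceq A_t^{-1}$ is $\mathcal F_t$-measurable, Lemma \ref{lem:noise} gives
\[
\E[S_{t+1}\mid\mathcal F_t]\le S_t+2rdV\frac{\eta_t}{n_t}c_t,\qquad c_t=\tr\big((A_{t+1}-A_t)A_{t+1}^{-1}\big).
\]
We have $c_t\le r$. The inequality $1-x\le-\log x$ also gives $c_t\le\log\det A_{t+1}-\log\det A_t$. So by \eqref{eq:trace}, $\sum_tc_t\le r\log(1+V\sqrt d\sum_t\eta_t)$. Stopping when $S_t$ first exceeds $\frac1{64}$ yields
\[
\mathbb P\Big(\max_{t\le T}S_t>\tfrac1{64}\Big)\le2^7rdV\,\E\sum_t\frac{\eta_t}{n_t}c_t .
\]
Let $\mathcal E$ be the event that $t_*>T$ and $\max_{t\le T}S_t\le\frac1{64}$. Steps 1 and 2 give $\mathbb P(\mathcal E)\ge1-2^{10}r^2V\nu$.

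\smallskip
\textbf{Step 3: Comparison.}
Work on $\mathcal E$. Let $w=Uv+u$ with $U^\top u=0$. Then $|R^{-1}w|^2=\gamma|v|^2+|u|^2\le v^\top A_tv+|u|^2$, and therefore
\[
|w^\top\bar Q_tw|+2|w^\top\bar L_tv|\le\tfrac18|R^{-1}w|^2+\tfrac14|R^{-1}w|\,|A_t^{1/2}v|\le\tfrac38v^\top A_tv+\tfrac14|u|^2 .
\]
By \eqref{eq:H}, $H_t\succeq\frac12UA_tU^\top-\frac14P_\perp$ and $\|P_\perp H_tP_\perp\|\le\gamma+\frac14\le\frac34$. For a scalar $h>-1$, its clipped value is at least $h/(1+h)=\pi(2h)$. Hence
\[
M_t\succeq\pi(2H_t)\succeq\pi\big(UA_tU^\top-\tfrac12P_\perp\big),\qquad\text{so}\qquad m_t\succeq\pi(A_t).
\]
It follows that $A_{t+1}\succeq A_t+\eta_tg(\pi(A_t))$. Since $g$ and $\pi$ preserve order and $A_0=a_0$, induction gives $A_t\succeq a_t$. This proves the three inequalities.

Finally, $P_\perp H_TU=P_\perp\bar L_T+P_\perp\bar Q_TU$. Lemma \ref{lem:noise} and \eqref{eq:trace} give
\[
\E\|\bar L_T\|_F^2\le dV^2\sum_t\frac{\eta_t^2}{n_t},\qquad\E\|\bar Q_{T\wedge t_*}U\|_F^2\le4drV\sum_t\frac{\eta_t^2}{n_t^2}.
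\]
The last claim follows from $r\le V$ and $n_t\ge2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $k=k^*$ and $q=r-s$, and split vectors of $\R^r$ as $z=(z',z'')\in\R^s\times\R^q$. When $s=0$, functions of $z'$ are constants. Let $\phi_q$ be the standard Gaussian density on $\R^q$, and let $\mathrm{He}_\alpha$ be the Hermite polynomials.

Let $\chi$ be the characteristic function of $Z$, and $\chi_y$ that of $Z$ given $Y=y$. Near zero, $\chi_y(\omega)/\chi(\omega)$ is analytic and is a multiple of the $y$-coordinate of $f(\mathrm i\omega)$. Since $k(S)=k$, there is $\epsilon>0$ such that $\chi(\omega',0)\ne0$ and
\begin{equation}\label{eq:flat}
\frac{\chi_y(\omega',\omega'')}{\chi(\omega',\omega'')}=\frac{\chi_y(\omega',0)}{\chi(\omega',0)}+O(|\omega''|^k)\qquad\text{for }|\omega'|\le2\epsilon .
\end{equation}

\smallskip
\textbf{Step 1: Construction of the noise.}
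The noise will cancel $\chi$ to order $k$ in $\omega''$, and will remove all frequencies with $|\omega'|>\epsilon$. Expand
\[
\frac{\chi(\omega',0)}{\chi(\omega',\omega'')}=1+\sum_{1\le|\alpha|<k}c_\alpha(\omega')(\mathrm i\omega'')^\alpha+O(|\omega''|^k).
\]
Each $c_\alpha$ is smooth, and $c_\alpha(-\omega')=\overline{c_\alpha(\omega')}$. Using an even cutoff, choose real Schwartz functions $\vartheta_\alpha$ on $\R^s$ whose Fourier transforms $\int e^{\mathrm i\omega'\cdot x}\vartheta_\alpha(x)\,dx$ equal $c_\alpha$ for $|\omega'|\le\epsilon$.

Fix $p>s+2D$ and a nonzero real Schwartz function $\vartheta$ with Fourier support in $\{|\omega'|\le\epsilon/2\}$. Let $w$ be the probability density proportional to $\vartheta^2*(1+|\cdot|)^{-p}$. Then $\widehat w$ vanishes for $|\omega'|>\epsilon$. The inequality $1+|x|\le(1+|x-x'|)(1+|x'|)$ shows that $w$ is bounded above and below by multiples of $(1+|x|)^{-p}$. It also shows that $w_\alpha=w*\vartheta_\alpha$ is bounded in absolute value by a multiple of $w$.

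The Hermite polynomials are linearly independent on the unit ball. So there are bounded functions $b_\alpha$ with
\[
\int b_\alpha\,\mathrm{He}_{\tilde\alpha}\,\phi_q=\alpha!\,\mathbf 1\{\alpha=\tilde\alpha\}\qquad\text{for all }0\le|\tilde\alpha|<k .
\]
For large $\tau$, the function
\[
\Big(w(x)+\sum_{1\le|\alpha|<k}\tau^{-|\alpha|}w_\alpha(x)b_\alpha(u)\Big)\phi_q(u)
\]
lies between $0$ and $2w(x)\phi_q(u)$, and it has integral $1$. Let it be the density of $(\Xi',\Xi''/\tau)$. Enlarge $\tau$ so that $\E e^{|Z|^2/\tau^2}\le2$. The vector $\widetilde Z=Z+\Xi$ has finite moments of order $2D$. Under $\mathsf H_1$ we have $X=U\widetilde Z+\tau P_\perp G$, so Lemma \ref{lem:laws} gives (A.2) with $B$ independent of $d$.

\smallskip
\textbf{Step 2: Conditional moments.}
By the generating function of the Hermite polynomials, the characteristic function of $\Xi$ satisfies
\[
e^{\tau^2|\omega''|^2/2}\chi_\Xi(\omega)=\widehat w(\omega')\frac{\chi(\omega',0)}{\chi(\omega',\omega'')}+O(|\omega''|^k)\qquad\text{for }|\omega'|\le\epsilon,
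\]
and it vanishes for $|\omega'|>\epsilon$. Multiply by $\chi_y$ and use \eqref{eq:flat}. For every $\omega'$ and $y$, we obtain
\[
\E\big[e^{\mathrm i\omega\cdot\widetilde Z+\tau^2|\omega''|^2/2}\,\big|\,Y=y\big]=\widehat w(\omega')\chi_y(\omega',0)+O(|\omega''|^k).
\]
Differentiate in $\omega''$ at zero, and use uniqueness of Fourier transforms in $\omega'$. With $\bar Y=(\widetilde Z',Y)$, this gives
\begin{equation}\label{eq:match}
\E\big[\mathrm{He}_\alpha(\widetilde Z''/\tau)\mid\bar Y\big]=0\qquad\text{for }1\le|\alpha|<k .
\end{equation}

Let $\mathcal L(\bar y,u)$ be the density of $\widetilde Z''/\tau$ given $\bar Y=\bar y$, relative to $\phi_q$. Given $(Z,Y,\Xi')$, the Lebesgue density of $\widetilde Z''/\tau$ is at most $2\phi_q(u-Z''/\tau)$. By Jensen's inequality,
\begin{equation}\label{eq:chi}
\E\int\mathcal L(\bar Y,u)^2\phi_q(u)\,du\le4\E e^{|Z|^2/\tau^2}\le8 .
\end{equation}

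\smallskip
\textbf{Step 3: The low-degree norm.}
Given $O$, the likelihood ratio of one sample is $\mathcal L_O=\mathcal L(\bar y,O^\top x''/\tau)$, where $x''$ consists of the last $d-s$ coordinates. Let $T_l(\bar y)$ be the coefficient tensors of $\mathcal L(\bar y,\cdot)$ in the orthonormal Hermite expansion. By \eqref{eq:match} and \eqref{eq:chi},
\[
\big|\E_0[\mathcal L_O\mathcal L_{O'}]-1\big|=\Big|\E\sum_{l\ge k}\big\langle T_l(\bar Y),(O^\top O')^{\otimes l}T_l(\bar Y)\big\rangle\Big|\le8\|O^\top O'\|^k .
\]
The likelihood ratio of all $N$ samples is $\sum_{I\subseteq\{1,\dots,N\}}\E_O\prod_{i\in I}(\mathcal L_O(x_i,y_i)-1)$. Its terms are orthogonal under $\mathsf H_0$. Moreover, $\Phi-\E_0\Phi$ is orthogonal to every term except those with $1\le|I|\le\Delta$. With $O'$ an independent copy of $O$, the Cauchy--Schwarz inequality gives
\[
(\E_1\Phi-\E_0\Phi)^2\le\operatorname{Var}_0\Phi\,\sum_{t=1}^\Delta(8N)^t\,\E\|O^\top O'\|^{kt}.
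\]
Each of the $q^2$ entries of $O^\top O'$ is distributed as a coordinate of a uniform unit vector in $\R^{d-s}$. Its $L^{kt}$ norm is at most $(2kt/(d-s))^{1/2}$. So the $t$th term is at most $\theta^t$ when $C_1=8(4q^4k)^{k/2}$. The sum is at most $2\theta$.

Finally, by \eqref{eq:chi}, the Kullback--Leibler divergence of one sample from $\mathsf H_0$ is at most $\log8$ for every $O$. So $N$ samples carry at most $N\log8$ nats of information about $O$. A ball of small constant radius in the Grassmannian has measure $e^{-\Omega(d)}$. Fano's inequality gives $N=\Omega(d)$. \hfill$\square$

\section{Proofs of Auxiliary Results}\label{app:aux}

We first record a product bound. Let $u_1,\dots,u_j$ be independent random elements of $\cP$ with $\E\langle h,u_i\rangle^2\le B_i\|h\|^2$ for all $h$. Then
\begin{equation}\label{eq:product}
\E\langle h,u_1\cdots u_j\rangle^2\le j^DB_1\cdots B_j\|h\|^2 .
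\end{equation}
To see this, put $\tilde h(\xi^1,\dots,\xi^j)=h(\xi^1+\dots+\xi^j)$. Then $\langle h,u_1\cdots u_j\rangle=\langle\tilde h,u_1\otimes\dots\otimes u_j\rangle$, as one checks on $u_i=e_{x_i}$ using (F.2). By independence, the second moment operator of the tensor product has norm at most $B_1\cdots B_j$. Also $\|\tilde h\|^2=\|h\|_{jI}^2\le j^D\|h\|^2$.

\subsection{Proof of Lemma \ref{lem:laws}}

(i) Let $q_h(x)=\langle h,\varphi_x\rangle$. Then $\E q_h(X)=\langle h,1\rangle=h(0)$. We have $\partial_{x_a}\varphi_x=\xi_a\varphi_x$, and multiplication by $\xi_a$ is adjoint to $\partial_a$. So $\partial_aq_h=q_{\partial_ah}$, and
\[
\E q_h^2\le h(0)^2+C_P\sum_a\E q_{\partial_ah}^2 .
\]
Iterating gives $\E q_h^2\le\sum_lC_P^l\,l!\,\|h_l\|^2$, where $h_l$ is the part of degree $l$.

(ii) We have $q_h(X)=\sum_\alpha h_\alpha\prod_aA_{a,\alpha_a}(X_a)$, where $A_{a,l}(x)/l!$ is the coefficient of $t^l$ in $e^{tx}/\E e^{tX_a}$. Here $A_{a,0}=1$, and $\E A_{a,l}(X_a)=0$ for $l\ge1$. So terms whose multi-indices have different supports are orthogonal. At most $2^D$ multi-indices share a support. Each product has at most $D$ nonconstant factors, and its second moment is bounded in terms of $D$ and $\max_a\E|X_a|^{2D}$.

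(iii) The part of $\varphi_X$ of degree $l$ is a combination, with coefficients depending only on $l$, of products of $(X^\top\xi)^i$ and moments $\E(X^\top\xi)^{i'}$ of total degree $l$. H\"older's inequality gives $\E\|\varphi_X\|^2\le C(D)(1+\E|X|^{2D})$.

(iv) With each feature normalized by the law of its own variable, $\langle h,\varphi_{AX}\rangle=\langle h\circ A,\varphi_X\rangle$ and $\varphi_{X+X'}=\varphi_X\varphi_{X'}$. Use $\|h\circ A\|\le\max(1,\|A\|)^D\|h\|$ and \eqref{eq:product}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:leap}}\label{app:leap}

Let $f_{\le D}$ be the truncation of $f$ at degree $D$. The subspaces $\{v:\partial_vf_{\le D}=0\}$ decrease with $D$ and have trivial intersection. So one of them is trivial, and $k(S)\le D$ for that $D$ and all proper $S$. On each Grassmannian, the functions $S\mapsto\|f_S^{j,i}\|$ with $1\le i\le k^*$ are continuous and have no common zero. By compactness, the maximum of finitely many of them is bounded below by a positive constant. This is (A.3).

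Now let $Z$ be standard Gaussian. Then $f=\sum_\alpha\E[\psi(Y)\mathrm{He}_\alpha(Z)]\xi^\alpha/\alpha!$. By completeness of the Hermite polynomials and the assumption on $\ell$, we have $f_S^{j,i}=0$ for all $j$ exactly when $\E[\mathrm{He}_\alpha(Z_{S^\perp})\mid Z_S,Y]=0$ for all $|\alpha|=i$. Thus $k(S)$ agrees with the quantity of the same name in \cite{DLB}.

The exponent of \cite{DLB} is the maximum of $k(S_l)$ along a flag $\{0\}=S_0\subsetneq S_1\subsetneq\cdots$ ending at $\R^r$. Here $S_{l+1}$ adds to $S_l$ the directions on which the parts $f_{S_l}^{j,k(S_l)}$, $j\geq0$, depend. This maximum is at most $k^*$. Conversely, given a proper $S$, choose $l$ with $S_l\subseteq S$ and $S_{l+1}\not\subseteq S$. Some $v\in S^\perp$ then has $\partial_vf_{S_l}^{j,k(S_l)}\ne0$ for some $j$. Since $S^\perp\subseteq S_l^\perp$, the series $f$ has a monomial whose degree along $S^\perp$ lies between $1$ and $k(S_l)$. Hence $k(S)\le k(S_l)$. \hfill$\square$

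\subsection{Proof of Lemma \ref{lem:feature}}

On the affine space of elements of $\cP$ with constant term $1$, define
\[
\Theta(u_1,\dots,u_D)=(D+1)\int_0^1\prod_{a=1}^D(1-tu_a)\,dt=\sum_Iw_I\prod_{a\in I}u_a .
\]
Then $\hphi=e_{x_0}\Theta(e_{x_1},\dots,e_{x_D})$. The map $\Theta$ is symmetric, and affine in each argument. Since $(1-u)^{D+1}=0$ in $\cP$,
\[
\Theta(u,\dots,u)=\frac{1-(1-u)^{D+1}}u=\frac1u .
\]
By independence, $\E\,\Theta(e_{x_1},\dots,e_{x_D})=1/\bar e$. This proves the first claim.

A symmetric multi-affine map is determined by its values on the diagonal. Indeed, suppose that it vanishes there, and evaluate it at $u=\sum_at_au_a$ with $\sum_at_a=1$. The result is a homogeneous polynomial in $t$ that vanishes on this hyperplane, hence everywhere. Its coefficient of $t_1\cdots t_D$ is $D!$ times the value at $(u_1,\dots,u_D)$.

The maps $\bar e\,\Theta(\bar eu_1,\dots,\bar eu_D)$ and $\Theta(u_1,\dots,u_D)$ agree on the diagonal, and so they are equal. Taking $u_a=\varphi_{x_a}$ gives
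\[
\hphi=\sum_Iw_I\,\varphi_{x_0}\prod_{a\in I}\varphi_{x_a}.
\]
Since $\sum_I|w_I|=2^{D+1}-1$, the second claim follows from \eqref{eq:product}, (A.2) and Minkowski's inequality. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:noise}}

Let $\widehat F_i=\psi(y_i)\hphi_i$, so that $\E\widehat F_i=F$. Applying Lemma \ref{lem:feature} to each coordinate in $\cH$ gives $\E\langle h,\widehat F_i\rangle^2\le\sigma^2\|h\|^2$ for $\cH$-valued $h$. By (F.3), $u^\top\nabla\widehat J(M)u'$ is a $U$-statistic with the symmetric kernel
\begin{equation}\label{eq:kernel}
\tfrac12\big(\langle\partial_u\widehat F_i,\partial_{u'}\widehat F_j\rangle_M+\langle\partial_{u'}\widehat F_i,\partial_u\widehat F_j\rangle_M\big).
\end{equation}
Its mean is given by \eqref{eq:grad}. Since $\partial_uF=0$ when $U^\top u=0$, the first-order term of the Hoeffding decomposition is $LU^\top+UL^\top$, where
\[
u^\top Lv=\frac1n\sum_i\big\langle\widehat F_i-F,\ \partial_u^*\Gamma_M\partial_{Uv}F\big\rangle .
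\]
By (F.2), the adjoint $\partial_u^*$ has norm at most $\sqrt D$. Also $\Gamma_M^2\preceq\Gamma_M$. Hence
\[
\E(u^\top Lv)^2\le\frac{\sigma^2D}n\|\partial_{Uv}F\|_M^2\le\frac Vn\,v^\top g(m)v .
\]

Let $Q$ be the second-order term. It is an average of $\binom n2$ orthogonal terms. So $\E(u^\top Qu')^2$ is at most $4/n^2$ times the second moment of \eqref{eq:kernel}. Since $|\ell|\le1$, it suffices to apply Lemma \ref{lem:feature} twice:
\[
\E\big\langle\hphi_1,\partial_u^*\Gamma_M\partial_{u'}\hphi_2\big\rangle^2\le\sigma^4\|\partial_u^*\Gamma_M\partial_{u'}\|_{\mathrm{HS}}^2\le\sigma^4D^2\sum_{l<D}\|M\|_F^{2l}.
\]
The right side is at most $V$ when $\|M\|_F^2\le r+2$. \hfill$\square$

\end{document}
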